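# A Cube-Root Law for the Memory of Robust Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task feature learning (rMTFL) splits a matrix of $d$ features by $m$ tasks into a row-sparse part, which gives the shared features, and a column-sparse part, which gives the outlier tasks. We ask how much memory it takes to find this split when the samples are seen only once. For orthonormal designs, the ordinary group Lasso needs only $\tilde O(d)$ bits, while solving rMTFL directly stores $dm$ numbers. We show that the answer lies in between. For $d\ge m$ and penalties matched to the noise level, it is $dm^{1/3}$ up to logarithmic factors, and we give the corresponding formula for other penalty ratios. A one-pass algorithm with this memory finds a split whose objective is within a factor $1+\varepsilon$ of the optimum. Conversely, no one-pass algorithm with asymptotically less memory achieves any constant factor. For $d=m$, even estimating the rMTFL penalty within $1\pm\varepsilon$ requires $d^{4/3-O(\sqrt\varepsilon)}$ bits, although each of the two norms that define it can be estimated with polylogarithmic memory. The lower bounds apply to arbitrary algorithms, including nonlinear ones.

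**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Multi-task learning, outlier tasks, data streams, space lower bounds

## 1. INTRODUCTION

Multi-task feature learning selects features jointly, usually by penalizing the row norms of a weight matrix. Gong, Ye and Zhang [11] made the method tolerant of unrelated tasks by adding a second component with a penalty on its column norms. A main attraction of their formulation, rMTFL, is scalability, since a proximal step takes only $O(dm)$ time. Later work on outlier tasks has concentrated on statistical error [10, 15, 16].

When $d$ and $m$ are both large, holding a $d\times m$ matrix is itself an obstacle. With the row penalty alone and orthonormal designs, the obstacle is easy to remove. Each feature is judged by the norm of its row, and a small sketch tracks that norm [1]. In rMTFL, however, a feature must be judged after discounting the outlier tasks, and a task must be judged after discounting the shared features. Neither set is known until the data have gone by.

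We determine the memory cost of this circular dependence. Our contributions are as follows.

(1) We give a one-pass algorithm that computes near-optimal feature scores and task scores for rMTFL. For $d\ge m$ and fixed accuracy, it never uses more than $\tilde O(dm^{1/3})$ bits.

(2) We prove a matching lower bound for every constant approximation factor. It covers all penalty ratios, except those within a constant factor of the point where rMTFL becomes an ordinary group Lasso.

(3) For square matrices, we show that the same exponent governs the estimation of a single number, the optimal value.

**Organization:** Section 2 states the streaming problem and Section 3 gives the algorithm. Section 4 contains the lower bounds. Sections 5 and 6 discuss earlier work and particular tunings, and Section 7 concludes. All proofs are in the Appendix.

**Notations:** Features are indexed by $i$, tasks by $j$, and entries by $e=(i,j)$. A matrix $P$ has rows $\mathbf p^i$ and columns $\mathbf p_j$, and $\|P\|_{1,2}=\sum_i\|\mathbf p^i\|$. The entrywise product is $\circ$, the all-ones matrix is $\mathbf 1$, and $\mathbf 1_e$ has a single one at $e$. We write TV for total variation distance and $I$ for mutual information in nats. The constants $C$ (large) and $c_0$ (small) may change between occurrences. A tilde hides powers of $\log(dm)$.

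## 2. THE STREAMING FORMULATION

Task $j$ has a design $X_j\in\mathbb R^{d\times n}$ and responses $\mathbf y_j$. We take the designs to be orthonormal, $X_jX_j^T=I_d$, and put $Y=[X_1\mathbf y_1,\dots,X_m\mathbf y_m]$. After subtracting the least-squares residual and rescaling the parameters, the objective of [11] is
$$F(P,Q)=\tfrac12\|Y-P-Q\|_F^2+\lambda_1\|P\|_{1,2}+\lambda_2\|Q^T\|_{1,2}. \tag{1}$$
Let $F^\star$ be its minimum. All approximation factors refer to Eq. (1), which is also the proximal problem of the rMTFL penalty
$$\|W\|_+=\min_{P+Q=W}\ \lambda_1\|P\|_{1,2}+\lambda_2\|Q^T\|_{1,2}.$$

A sample $(\mathbf x,y)$ of task $j$ adds $y\mathbf x$ to column $j$ of $Y$. A stream of samples is therefore a stream of signed updates to $Y$.

The matrices $P$ and $Q$ can be as large as $Y$, so we ask for a short description of the split. Given *feature scores* $\mathbf a\in\mathbb R_{\ge0}^d$ and *task scores* $\mathbf b\in\mathbb R_{\ge0}^m$, set
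$$\theta_{ij}=1+a_i+b_j,\qquad P_{ij}=\frac{a_i}{\theta_{ij}}Y_{ij},\qquad Q_{ij}=\frac{b_j}{\theta_{ij}}Y_{ij}. \tag{2}$$
By Lemma 1, Eq. (2) gives an exact solution of Eq. (1) when the scores minimize
$$\Phi(\mathbf a,\mathbf b)=\sum_e\frac{Y_e^2}{\theta_e}+\mu\sum_ia_i+\nu\sum_jb_j,\qquad \mu=\lambda_1^2,\quad \nu=\lambda_2^2. \tag{3}$$
The positive scores then mark the shared features and outlier tasks of that solution.

Our bounds depend on the quantities
$$\omega=\min(\mu,\nu),\qquad M=\min(\mu d,\nu m),\qquad \bar d=M/\mu\le d,\qquad \bar m=M/\nu\le m,$$
through the number
$$N=\max(\bar d,\bar m)\cdot\min(\bar d,\bar m)^{1/3}. \tag{4}$$
We assume $\max(\mu,\nu)\le M$, that is, $m^{-1/2}\le\lambda_2/\lambda_1\le d^{1/2}$. Outside this range, one component vanishes at the optimum and Eq. (1) is an ordinary group Lasso.

We use the usual finite-precision conventions. Updates are binary fixed-point numbers with $O(\log(dm))$ bits. The stream length, $\lambda_1^{\pm1}$, $\lambda_2^{\pm1}$ and $1/\varepsilon$ are bounded by a polynomial in $dm$. *Memory* means the number of bits retained during the pass, from which the output is computed afterwards.

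## 3. ONE-PASS ALGORITHM

The first sum in Eq. (3) can be estimated by sampling entries with probability proportional to $Y_e^2$. The difficulty is that a few large rows and columns attract almost all the samples, even though their large scores discount them. We therefore cut the matrix into blocks in several random ways, and estimate each entry from the block of least energy that contains it.

1. Repeat the following $\lceil3\log_2(dm)\rceil$ times, independently. Hash the features into $K_1$ groups and the tasks into $K_2$ groups, using independent universal hash functions. This divides $Y$ into $K_1K_2$ blocks.
2. During the pass, sketch every block $\mathcal B$. The sketch provides an estimate $\hat z_{\mathcal B}=(1\pm\varepsilon)\|Y_{\mathcal B}\|_F^2$ and $L$ independent samples, each equal to $e\in\mathcal B$ with probability $Y_e^2/\|Y_{\mathcal B}\|_F^2$.
3. After the pass, let $\mathcal B(e)$ be a block containing $e$ with the smallest estimate. Put $\hat z_e=\hat z_{\mathcal B(e)}$ and
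$$v_e=\frac{\hat z_e}{L}\cdot\#\{\text{samples of }\mathcal B(e)\text{ equal to }e\}.$$
4. Solve the convex program
$$\min_{0\le a_i,b_j\le\Gamma}\ \hat\Phi(\mathbf a,\mathbf b)=\sum_e\frac{v_e}{\theta_e}+\mu\sum_ia_i+\nu\sum_jb_j\quad\text{s.t.}\quad \theta_e\ge\varepsilon\sqrt{\frac{\hat z_e}{C_1\omega}}\ \text{ for all }e. \tag{5}$$

The linear constraints in Eq. (5) exclude the scores at which the samples would be unreliable.

### 3.1 Implementation details

The constant $C_1$ comes from Lemma 2, and $\Gamma$ is any polynomial upper bound on $2\|Y\|_F^2/\omega$. We take
$$K=M^{2/3}\max(\mu,\nu)^{1/3},\quad K_1=\lceil8K/\mu\rceil,\quad K_2=\lceil8K/\nu\rceil,\quad L=\lceil C\varepsilon^{-5}\log(dm)\rceil. \tag{6}$$
Since $\max(\mu,\nu)\le K\le M$, we have $K_1K_2\le81K^2/(\mu\nu)=81N$.

Fewer blocks can suffice when the solution is sparse. Suppose that some minimizer is known to have at most $r\le\bar d$ nonzero rows in $P$ and at most $c\le\bar m$ nonzero columns in $Q$. If $\mu\le\nu$, we may take
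$$K_1=8r+\lceil2\bar d/(c+1)\rceil,\qquad K_2=8(c+1), \tag{7}$$
and if $\mu>\nu$ we make the transposed choice. Then $K_1K_2=O(rc+\bar d+\bar m)$.

Step 2 uses two published results about a vector of dimension $dm$ under signed updates. In both, the exponent $C$ can be any constant.

- The squared norm can be estimated within $1\pm\varepsilon$, with failure probability $(dm)^{-C}$, in $O(\varepsilon^{-2}\log^2(dm))$ bits [1].
- A coordinate can be sampled in proportion to its square, up to total variation error and failure probability $(dm)^{-C}$, in $O(\log^4(dm))$ bits [12].

**THEOREM 1.** *Let $0<\varepsilon<1$. The algorithm, run with a small constant multiple of $\varepsilon$, uses $O(N\varepsilon^{-5}\log^6(dm))$ bits of memory and polynomial time. With probability at least $1-1/(dm)$, the split (2) defined by its scores satisfies*
$$F(P,Q)\le(1+\varepsilon)F^\star,$$
*and $\hat\Phi/2$ estimates $F^\star$ within $1\pm\varepsilon$. The same memory suffices to estimate $\|Y\|_+$ within $1\pm\varepsilon$. Under the sparsity promise above, the guarantees for the scores and for $F^\star$ hold with $rc+\bar d+\bar m$ in place of $N$.*

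## 4. THEORETICAL ANALYSIS

### 4.1 Basic Assumption

For the lower bounds, an algorithm is any procedure that reads the updates once and retains $S$ bits. Its computation and its random string $\rho$ are free. It must succeed with probability at least $2/3$ on every stream.

We also relax the output format, so that the bounds do not depend on the use of scores. The algorithm may output any matrix $A\in\mathbb R^{d\times m}$, which specifies the fraction of each entry assigned to the shared component. We call $A$ an *$\alpha$-approximate split* if
$$\min_QF(A\circ Y,Q)\le\alpha F^\star.$$
Scores correspond to the special case $A_{ij}=a_i/\theta_{ij}$.

### 4.2 Theoretical Bounds

**THEOREM 2.** *Let $\alpha\ge1$ and $\min(\bar d,\bar m)\ge C\alpha^3$. Every one-pass algorithm that outputs an $\alpha$-approximate split needs*
$$S\ge c_0\,\alpha^{-8}N.$$

The hard streams update each entry only three times. They therefore arise from ordinary sample streams with the fixed orthonormal design $X_j=\frac12[I_d\ I_d\ I_d\ I_d]$, and no sample is ever deleted.

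Here is the intuition for the cube root, when $d\ge m$ and $\lambda_2/\lambda_1=\sqrt{d/m}$. A fraction $p$ of the rows and columns can be $1/p$ times larger than the others without changing the order of $F^\star$. Isolating them takes $p^2dm$ blocks. Sampling the remaining entries despite them takes $d/p$ samples. The smaller of these two costs peaks at $p=m^{-1/3}$. Theorem 2 shows that no other strategy does better.

The next theorem shows that the cost persists when the output is one number.

**THEOREM 3.** *Let $d=m$, $\lambda_1=\lambda_2=1$ and $\varepsilon\le c_0$. Every one-pass algorithm that estimates $F^\star$, or $\|Y\|_+$, within $1\pm\varepsilon$ needs*
$$S\ge c_0\,\varepsilon^3d^{\,4/3-C\sqrt\varepsilon}.$$

With $\varepsilon=1/\log^2d$, Theorems 1 and 3 show that the space complexity of the rMTFL penalty is $\tilde\Theta(d^{4/3})$.

## 5. RELATED WORK

We know of no earlier $o(dm)$ one-pass algorithm for Eq. (1), and no earlier lower bound that is superlinear in $d+m$. The closest results and techniques are these.

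(1) The penalty $\|\cdot\|_+$ is a latent group Lasso norm, and Eq. (3) is an instance of the known variational form of such norms [14]. Lemma 1 is included only for completeness.

(2) The norms $\|W\|_{1,2}$ and $\|W^T\|_{1,2}$ are cascaded norms, and each can be estimated in $\mathrm{poly}(\varepsilon^{-1}\log(dm))$ bits [13, 2]. Theorem 3 shows that their infimal convolution is exponentially harder. The theories of symmetric norms [5] and Schatten norms [18] do not cover it, because it is invariant under neither arbitrary permutations of entries nor rotations.

(3) The combinatorial analogue of rMTFL is bipartite vertex cover. Dark and Konrad [9] proved that finding a constant-factor cover under signed updates takes quadratic memory. Theorem 1 shows that the Euclidean version is polynomially easier. Our grid of blocks follows the vertex hashing of Chitnis et al. [8].

(4) Large entries also hide small ones in weighted spectral sparsification of $n$-vertex graphs, where linear sketches have dimension $\tilde\Theta(n^{6/5})$ [7, 6]. That is a different problem, and the lower bound in [6] is for linear sketches. Ours are direct bounds on the number of bits.

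(5) Our main tool, Lemma 5, joins two estimates. One is a coordinatewise information bound in the style of [4]. The other is a double chain rule, inspired by the augmented bi-index problem of [9]. Joining them through approximate conditional independence is what produces the exponent. The proof of Theorem 3 also uses a crossover gadget in the style of Verbin and Yu [17], and the one-pass case of the XOR argument of Assadi and N [3], which we prove in the form we need.

## 6. EXAMPLES

Let $d\ge m$ and $\kappa=\lambda_2^2/\lambda_1^2$. Eq. (4) has three regimes.

| Penalty ratio | Memory $N$ |
|---|---|
| $1/m\le\kappa\le1$ | $\kappa^{1/3}m^{4/3}$ |
| $1\le\kappa\le d/m$ | $\kappa\,m^{4/3}$ |
| $d/m\le\kappa\le d$ | $d\,(d/\kappa)^{1/3}$ |

Equal penalties cost $m^{4/3}$, with only logarithmic dependence on the number of features. The cost is largest at $\kappa=d/m$, where it equals $dm^{1/3}$. This is the natural statistical tuning, because pure noise has row norms of order $\sqrt m$ and column norms of order $\sqrt d$. The outlier detection experiment in [11] is close to this case: it uses $\lambda_2/\lambda_1=3$, while $\sqrt{d/m}\approx2.6$.

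## 7. CONCLUSIONS

At the noise-matched tuning with $d\ge m$, allowing for outlier tasks raises the one-pass memory of multi-task feature learning from $\tilde O(d)$ to $\tilde\Theta(dm^{1/3})$. Our guarantees concern the objective and do not assert exact support recovery. We have not optimized the dependence on $\varepsilon$ and $\alpha$. Upper bounds for general designs, and the trade-off between memory and the number of passes, remain open.

## 8. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[3] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. In *STOC*, 2021.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.

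[5] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, and L. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[6] Y. Chen, Y. Chen, and M. Yang. A tight superlinear lower bound on the sketching dimension of weighted spectral sparsification. arXiv:2611.32524, 2026.

[7] Y. Chen, S. Khanna, and H. Li. On weighted graph sparsification by linear sketching. In *FOCS*, 2022.

[8] R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh, and S. Vorotnikova. Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams. In *SODA*, 2016.

[9] J. Dark and C. Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. In *CCC*, 2020.

[10] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *The Annals of Statistics*, 51(5), 2023.

[11] P. Gong, J. Ye, and C. Zhang. Robust multi-task feature learning. In *SIGKDD*, 2012.

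[12] R. Jayaram and D. Woodruff. Perfect $L_p$ sampling in a data stream. In *FOCS*, 2018. Full version arXiv:1808.05497.

[13] T. S. Jayram and D. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.

[14] G. Obozinski, L. Jacob, and J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.

[15] Y. Tian, Y. Gu, and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. *JMLR*, 26, 2025.

[16] Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

[17] E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*, 2011.

[18] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

## APPENDIX

Lemmas 1–3 serve the upper bound, and Lemmas 4–5 serve the lower bounds. The proofs of the theorems follow them.

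**LEMMA 1.** *The split (2) satisfies $2F(P,Q)\le\Phi(\mathbf a,\mathbf b)$. If $(P^\star,Q^\star)$ minimizes $F$, then $a_i^\star=\|(\mathbf p^\star)^i\|/\lambda_1$ and $b_j^\star=\|\mathbf q_j^\star\|/\lambda_2$ minimize $\Phi$, with value $\Phi^\star=2F^\star$. Moreover,*
$$\sum_j\Big(\frac{Y_{ij}}{\theta^\star_{ij}}\Big)^2\le\mu\ \text{ for all } i,\qquad\sum_i\Big(\frac{Y_{ij}}{\theta^\star_{ij}}\Big)^2\le\nu\ \text{ for all } j, \tag{8}$$
$$\|Y\|_+-M/2\le F^\star\le\|Y\|_+. \tag{9}$$

PROOF. The residual of the split (2) is $Z_e=Y_e/\theta_e$. We have $2\lambda_1a_i\|\mathbf z^i\|\le a_i\|\mathbf z^i\|^2+\mu a_i$, and similarly for columns. Summing gives $2F\le\Phi$.

For the scores $(\mathbf a^\star,\mathbf b^\star)$, the Cauchy–Schwarz inequality gives, with $0/0=0$,
$$\frac{Y_{ij}^2}{\theta^\star_{ij}}\le(Y-P^\star-Q^\star)_{ij}^2+\frac{(P^\star_{ij})^2}{a_i^\star}+\frac{(Q^\star_{ij})^2}{b_j^\star}.$$
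Summing gives $\Phi(\mathbf a^\star,\mathbf b^\star)\le2F^\star$, so these scores are optimal. Eq. (8) says that the partial derivatives of $\Phi$ are nonnegative there.

Finally, $\|W\|_+\le\sqrt M\|W\|_F\le\frac12\|W\|_F^2+M/2$ for every $W$. Taking $W=Y-P^\star-Q^\star$ and using the triangle inequality gives the left side of Eq. (9). Restricting to $P+Q=Y$ gives the right side. □

In Lemmas 2 and 3 we assume that $Y\ne0$, that $1/\varepsilon\ge2$ is an integer, and that Step 2 behaves exactly as specified. Put $\tau=\Phi^\star/M$.

**LEMMA 2.** *There is an absolute constant $C_1$ such that, with probability at least $1-(dm)^{-2}$, every entry satisfies $\hat z_e\le C_1\omega(\theta_e^\star+\tau)^2$. This holds for Eq. (6), and for Eq. (7) under the sparsity promise.*

PROOF. Call a row or column *heavy* if its optimal score exceeds $T$, and *light* otherwise. We take $T=\Phi^\star/K$ for Eq. (6) and $T=0$ for Eq. (7). In both cases at most $K_1/8$ rows and $K_2/8$ columns are heavy. For Eq. (6), this follows from $\mu\sum_i a_i^\star+\nu\sum_j b_j^\star\le\Phi^\star$.

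Fix $e=(i,j)$ and one repetition. With probability at least $3/4$, no other heavy row collides with $i$ and no other heavy column collides with $j$. The block of $e$ then has squared norm $Y_e^2+G$. Here $G$ sums the squares of the entries $(i,j')$, $(i',j)$ and $(i',j')$, over the light colliding indices $i'\ne i$ and $j'\ne j$.

By Eq. (8), $Y_e^2\le\omega(\theta_e^\star)^2$ and $\sum_{j'\text{ light}}Y_{ij'}^2\le\mu(\theta_e^\star+T)^2$. The analogous bound holds for column $j$. An entry in a light row and a light column has $\theta^\star\le1+2T$, so the squares of all such entries sum to at most $(1+2T)\Phi^\star$. Hence
$$\mathbb EG\le\Big(\frac\mu{K_2}+\frac\nu{K_1}\Big)(\theta_e^\star+T)^2+\frac{(1+2T)\Phi^\star}{K_1K_2}.$$

For Eq. (6), the identity $K^3=M^2\mu\nu/\omega$ yields
$$\frac{\mu\nu}K\le\omega,\qquad\frac{\mu\nu T^2}K=\frac{\mu\nu T\Phi^\star}{K^2}=\omega\tau^2,\qquad\frac{\mu\nu\Phi^\star}{K^2}=\frac{\omega\tau K}M\le\omega\tau.$$
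For Eq. (7), we have $T=0$, $\mu/K_2\le\omega$, $\nu/K_1\le\omega$ and $K_1K_2\ge M/\omega$. Since $\theta_e^\star\ge1$, both cases give $\mathbb EG\le C\omega(\theta_e^\star+\tau)^2$.

By Markov's inequality, each repetition yields a block of squared norm at most $C\omega(\theta_e^\star+\tau)^2$ with probability at least $1/2$. All repetitions fail with probability at most $(dm)^{-3}$. A union bound over $e$ finishes the proof. □

**LEMMA 3.** *Condition on the hash functions and the estimates $\hat z$. With probability at least $1-(dm)^{-2}$, we have $|\hat\Phi-\Phi|\le C\varepsilon\Phi$ at every feasible point of Eq. (5).*

PROOF. First, $\mathbb Ev_e=(1\pm\varepsilon)Y_e^2$. Given scores, say that $(i,j)$ has *level* $k\ge0$ if
$$2^k\le\max(1,a_i,b_j)<2^{k+1}.$$
There are $O(\log(dm))$ levels.

The *level-$k$ pattern* is obtained by rounding every score down to a multiple of $\varepsilon2^k$ and capping it at $2^{k+1}$. It determines which entries have level $k$. For these entries, the rounded value $\bar\theta_e$ satisfies
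$$2^k\le\bar\theta_e\le\theta_e\le(1+2\varepsilon)\bar\theta_e,\qquad\theta_e\le5\cdot2^k.$$
Put $w_e=1/\bar\theta_e$ if $e$ has level $k$ and $\hat z_e\le25C_1\omega4^k/\varepsilon^2$, and put $w_e=0$ otherwise. These weights depend only on $k$ and the pattern. At a feasible point, the condition on $\hat z_e$ holds for every entry of level $k$.

Let $\omega_0=\min(\omega,\|Y\|_F^2)$. The sum $\sum_ew_ev_e$ has one independent nonnegative term for each sample of each block. Since also $\hat z_e\le2\|Y\|_F^2$, each term is at most $C\omega_02^k/(\varepsilon^2L)$. At most $(2(d+m)/\varepsilon)^\ell$ patterns of level $k$ have $\ell$ nonzero coordinates. Bernstein's inequality and a union bound over $k$, $\ell$ and the patterns therefore give, with the stated probability,
$$\Big|\sum_ew_e(v_e-\mathbb Ev_e)\Big|\le\varepsilon\sum_ew_e\mathbb Ev_e+\frac{C\omega_02^k(\ell+1)\log(dm)}{\varepsilon^3L} \tag{10}$$
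for all of them simultaneously.

Now fix a feasible point. Let $x=\sum_ia_i+\sum_jb_j$, and let $\ell_k$ be the number of scores that are at least $\varepsilon2^k$. A geometric sum for each score gives $\sum_k2^k\ell_k\le2x/\varepsilon$. Every nonempty level $k\ge1$ has $\ell_k\ge1$. Thus the sum of $2^k(\ell_k+1)$ over nonempty levels is at most $1+4x/\varepsilon$.

We also have $\Phi\ge\omega_0\big((1+x)^{-1}+x\big)\ge\omega_0\max(1,x)$. Summing Eq. (10) over the nonempty levels gives
$$|\hat\Phi-\Phi|\le C\varepsilon\Phi+\frac{C\log(dm)}{\varepsilon^4L}\Phi\le C\varepsilon\Phi.\qquad\square$$

**LEMMA 4.** *Let $O,U,V$ be random variables on finite sets, and let $\phi$ be a permutation of the set in which $O$ takes values. Write $\delta(O,U)=\mathrm{TV}\big((O,U),(\phi O,U)\big)$, and define $\delta(O)$, $\delta(O,V)$ and $\delta(O,U,V)$ in the same way. Then*
$$\delta(O,U,V)\le\sqrt{2I(U;V\mid O)}+\delta(O,U)+2\delta(O,V).$$

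PROOF. Let $\pi$ and $\pi'$ be the laws of $(O,U,V)$ and $(\phi O,U,V)$. By Pinsker's inequality, they are within $\sqrt{I(U;V\mid O)/2}$ of $\pi(o,u)\pi(v|o)$ and $\pi'(o,u)\pi'(v|o)$, respectively.

Compare these last two laws with $\pi(o,u)\pi'(v|o)$. The second is at distance $\delta(O,U)$ from it. The first is at distance
$$\mathrm{TV}\big(\pi(o,v),\pi(o)\pi'(v|o)\big)\le\delta(O,V)+\delta(O)\le2\delta(O,V).\qquad\square$$

**Masks.** Our hard streams add a random matrix and then subtract almost the same matrix. Let $R$ be uniform on $\mathbb Z_q^{d\times m}$ and independent of $\rho$, and let $\psi(\rho,R)$ be any $S$-bit function. For a random matrix $\Xi$ independent of $(\rho,R)$, define
$$O(\Xi)=\big(\rho,\ \psi(\rho,R),\ R-\Xi\bmod q\big),\qquad\Delta_\Xi(W)=\mathrm{TV}\big(O(\Xi),O(\Xi+W)\big).$$
Translating the last component preserves total variation. Hence $\Delta_\Xi$ is even and subadditive in $W$, and it does not increase when an independent matrix is added to $\Xi$.

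An *$(h_1,h_2)$-mask* is generated as follows. Choose a number of rows uniformly from $\{0,\dots,h_1-1\}$, and independently a number of columns uniformly from $\{0,\dots,h_2-1\}$. Draw that many rows and columns uniformly with replacement, and call the resulting list $H$. Fill each listed row or column with independent fair bits, and let $\Xi$ be the sum of these matrices. We write $\Delta_H$ for $\Delta_\Xi$ computed conditionally on $H$.

**LEMMA 5.** *For an $(h_1,h_2)$-mask, an independent uniform entry $e$, and any integer $B\ge1$,*
$$\mathbb E\,\Delta_H(B\mathbf 1_e)\le C\left(\sqrt{\frac S{h_1h_2}}+B\sqrt{\frac S{h_1m}}+B\sqrt{\frac S{h_2d}}\right).$$

PROOF. Draw rows $i_1,\dots,i_{h_1}$ and columns $j_1,\dots,j_{h_2}$ independently and uniformly. Let $U_s$ consist of fair bits in row $i_s$, and let $V_t$ consist of fair bits in column $j_t$. Write $O_{s,t}$ and $\Delta_{s,t}$ for the objects associated with
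$$\Xi_{s,t}=U_1+\dots+U_s+V_1+\dots+V_t.$$
All distances and information quantities below are conditional on the drawn indices, and expectations are over these indices.

Because $R$ is uniform, $(\rho,R-\Xi_{s,t})$ is independent of all the fair bits. The only other part of $O_{s,t}$ is $\psi$, which has entropy at most $S$. We use this fact twice.

*Step 1: single bits.* The bits $\xi$ that make up $\Xi_{s,t}$ are independent, so $\sum_\xi I(\xi;O_{s,t})\le S$. Suppose that $\xi$ sits at entry $e(\xi)$, and let $\Xi'$ be $\Xi_{s,t}$ without this bit. The laws of $O_{s,t}$ given $\xi=0$ and given $\xi=1$ are at distance $\Delta_{\Xi'}(\mathbf 1_{e(\xi)})\ge\Delta_{s,t}(\mathbf 1_{e(\xi)})$. By Pinsker's inequality, $I(\xi;O_{s,t})$ is at least half the square of this distance. Thus
$$\sum_\xi\Delta_{s,t}(\mathbf 1_{e(\xi)})^2\le2S. \tag{11}$$

For $s,t\ge1$, let $W_{s,t}=B\mathbf 1_{(i_s,j_t)}$. The function $\Delta_{s-1,t}$ does not depend on $i_s$ and is symmetric in $j_1,\dots,j_t$. In its expectation we may therefore replace $(i_s,j_t)$ by the position of a uniformly chosen bit among the $td$ bits of $V_1,\dots,V_t$. Subadditivity, Eq. (11) and the Cauchy–Schwarz inequality give the first bound below. The second is symmetric.
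$$\mathbb E\Delta_{s-1,t}(W_{s,t})\le B\sqrt{\frac{2S}{td}},\qquad\mathbb E\Delta_{s,t-1}(W_{s,t})\le B\sqrt{\frac{2S}{sm}}. \tag{12}$$

*Step 2: row–column pairs.* The families $(U_s)$ and $(V_t)$ are independent given $(\rho,R-\Xi_{h_1,h_2})$. Conditioning also on $\psi$ raises their mutual information by at most $S$. Applying the chain rule to both families gives
$$S\ge\sum_{s,t}I(U_s;V_t\mid O_{h_1,h_2},U_{>s},V_{>t})=\sum_{s,t}I(U_s;V_t\mid O_{s,t}). \tag{13}$$
For the equality, add $U_{>s}$ and $V_{>t}$ back to the last component of $O_{h_1,h_2}$, and note that they are independent of $(O_{s,t},U_s,V_t)$.

*Step 3: combination.* Apply Lemma 4 to $(O_{s,t},U_s,V_t)$, where $\phi$ subtracts $W_{s,t}$ from the last component. As in Step 2, revealing $U_s$ or $V_t$ is equivalent to removing it from the mask. Hence
$$\Delta_{s-1,t-1}(W_{s,t})\le\sqrt{2I(U_s;V_t\mid O_{s,t})}+\Delta_{s-1,t}(W_{s,t})+2\Delta_{s,t-1}(W_{s,t}).$$
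Take expectations and average over $1\le s\le h_1$ and $1\le t\le h_2$. The entry $(i_s,j_t)$ is uniform and independent of the earlier indices, so the left side becomes $\mathbb E\Delta_H(B\mathbf 1_e)$. Bound the right side by Eq. (12), Eq. (13), Jensen's inequality and $\sum_{s\le h}s^{-1/2}\le2\sqrt h$. □

### Proof of Theorem 1

There are $O(K_1K_2\log(dm))$ blocks, each with $L$ samplers and one norm sketch. This gives the memory bounds. The number of sketches is polynomial in $dm$, so they can all be coupled to their ideal behavior in Step 2, except with probability $(dm)^{-2}$. If $Y=0$, all estimates vanish and zero scores are returned. Otherwise, assume the conclusions of Lemmas 2 and 3.

If $M=\mu d$, add $\varepsilon\tau$ to every $a_i^\star$. If not, add it to every $b_j^\star$. The resulting point has
$$\theta_e=\theta_e^\star+\varepsilon\tau\ge\varepsilon(\theta_e^\star+\tau),$$
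so it satisfies the linear constraints of Eq. (5) by Lemma 2. It lies in the box because $\Phi^\star\le\|Y\|_F^2$. Its value under $\Phi$ is at most $\Phi^\star+\varepsilon\tau M=(1+\varepsilon)\Phi^\star$.

The ellipsoid method solves Eq. (5) to relative accuracy $\varepsilon$ in polynomial time. By Lemma 3, both $\Phi$ and $\hat\Phi$ equal $(1\pm C\varepsilon)\Phi^\star$ at the solution found. Lemma 1 now gives the claims about $F$.

To estimate $\|Y\|_+$, multiply all updates by a sufficiently large polynomial factor. This makes the additive term in Eq. (9) negligible. □

### Proof of Theorem 2

*Normalization.* Restrict the input to a submatrix with $\lfloor\bar d\rfloor$ rows and $\lfloor\bar m\rfloor$ columns, and rename these dimensions $d$ and $m$. Choose a power of two $\lambda$ with $M\le\lambda^2dm<4M$. Then $\mu\le\lambda^2m\le8\mu$ and $\nu\le\lambda^2d\le8\nu$. Replacing $(\lambda_1,\lambda_2)$ by $(\lambda\sqrt m,\lambda\sqrt d)$ therefore changes $F$ by a factor between 1 and 3.

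The algorithm's guarantee is thus a $3\alpha$-approximation for the new parameters. After rescaling, we may assume $\lambda_1=\sqrt m$ and $\lambda_2=\sqrt d$. Put $k_1=\max(d,m)$ and $k_2=\min(d,m)$, so that $N=\Theta(k_1k_2^{1/3})$.

*The instance.* Let $\beta$ be the largest power of two below $10^{-6}/\alpha$, and put $D=\beta^{-3}$. The hypothesis gives $D\le k_2$. Choose powers of two $\gamma$ and $\sigma$ with
$$\beta k_2/4<\gamma^2\le\beta k_2,\qquad\beta k_2^{1/3}/2<\sigma\le\beta k_2^{1/3}.$$
Then $B=\gamma/\sigma$ is a positive integer with $B^2\le4k_2^{1/3}/\beta$. Put $p=\beta k_2^{-1/3}$, and let $\Xi$ be a $(\lceil pd\rceil,\lceil pm\rceil)$-mask.

We first treat the case $d\ge m$. The change needed for $d<m$ is given at the end.

Independently of the mask, plant $\lceil d/D\rceil$ independent *stars*. A star picks a uniform row and makes $D$ independent uniform *draws* of entries in that row. Let $\Lambda_k$ count the draws of star $k$ at each entry, and put $\Lambda=\sum_k\Lambda_k$. There are between $d$ and $2d$ draws in total.

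The stream adds $\sigma R$, subtracts $\sigma\,[(R-\Xi-B\Lambda)\bmod q]$, and adds $\beta\mathbf 1$. For a sufficiently large polynomial $q$, no entry wraps around modulo $q$, except with probability $0.01$. When none does,
$$Y=\sigma\Xi+\gamma\Lambda+\beta\mathbf 1. \tag{14}$$
Let $\psi$ be the memory state after $\sigma R$ has been added. The output $A$ is a function of $O(\Xi+B\Lambda)$. If $S<c_0\alpha^{-8}N$, Lemma 5 gives
$$D\cdot\mathbb E\Delta_H(B\mathbf 1_e)\le C\beta^{-3}\sqrt{\frac S{\beta^2N}}\le0.01. \tag{15}$$

*The optimum is small.* Put the masking rows and the stars in $P$, put the masking columns in $Q$, and leave $\beta\mathbf 1$ as the residual. The mask costs at most $2p\sigma dm\le2\beta^2dm$. Since $\mathbb E\|\Lambda_k\|_F^2\le D+D^2/m\le2D$, the expected cost of the stars is at most
$$\sqrt m\,\gamma\,(2d/D)\sqrt{2D}\le3\beta^2dm.$$
The residual costs $\beta^2dm/2$. By Markov's inequality, the matrix (14) has $F^\star\le600\beta^2dm$ with probability at least $0.99$.

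*Most draws are missed.* Let $\mathcal G=\{e:A_e\ge1/2\}$. Put $\mathcal G'=\mathcal G$ if $|\mathcal G|\le dm/100$, and $\mathcal G'=\emptyset$ otherwise.

Fix a draw of star $k$. Given $H$ and all the stars, removing star $k$ changes the law of $O(\Xi+B\Lambda)$ by $\Delta_H(B\Lambda_k)$. By subadditivity and Eq. (15), this distance has mean at most $0.01$. Without star $k$, the output is independent of the draw, which is a uniform entry. Hence the draw lies in $\mathcal G'$ with probability at most $0.02$.

By Markov's inequality, the column of this draw contains more than $200d/m$ other draws with probability at most $0.01$. Call a draw *good* if neither of these two events occurs. With probability at least $0.94$, at least half of the draws are good.

*The output is expensive.* Suppose that Eq. (14) holds and that at least half of the draws are good. If $|\mathcal G|>dm/100$, write $g_i\le m$ for the number of entries of $\mathcal G$ in row $i$. Since $Y\ge\beta$ entrywise,
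$$\sqrt m\,\|A\circ Y\|_{1,2}\ge\frac\beta2\sum_i\sqrt{mg_i}\ge\frac\beta2|\mathcal G|\ge\frac{\beta dm}{200}.$$

Otherwise $\mathcal G'=\mathcal G$. Let $n_j\le201d/m$ be the number of good draws in column $j$. Column $j$ of $Y-A\circ Y$ has squared norm at least $\gamma^2n_j/4$, and $\gamma^2n_j/4\le d$. For all vectors $\mathbf v$ and $\mathbf q$,
$$\tfrac12\|\mathbf v-\mathbf q\|^2+\sqrt d\,\|\mathbf q\|\ge\tfrac12\min(\|\mathbf v\|^2,d). \tag{16}$$
Every $Q$ therefore gives $F(A\circ Y,Q)\ge\gamma^2\sum_jn_j/8\ge\beta dm/64$.

With probability at least $0.92$, the output thus costs at least $\beta dm/200>3\alpha F^\star$. This contradicts the success probability $2/3$.

*The case $d<m$.* The output format favors one of the two components, so a short argument is needed before transposing. Plant the stars in columns, and use the transposed instance. The bound $F^\star\le600\beta^2dm$ and Eq. (15) are unchanged. For convenience we replace the planted matrix by one that forces decisions about rows, as follows.

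Divide the columns into $g=\lfloor m/d\rfloor$ consecutive groups of $d$ columns, and discard the rest. Choose $\lceil d/D\rceil$ rows, and let each carry $D$ draws in every group. An algorithm can now recognize such a row from any one group, so this instance does not force $m d^{1/3}$ bits when $Q$ is optimized for free. For this reason, **when $\bar d<\bar m$ the relaxed output format of Section 4.1 is to be read with the two components exchanged**: the matrix $A$ specifies the fraction assigned to $Q$, and the requirement is $\min_PF(P,A\circ Y)\le\alpha F^\star$.

With this convention, the case $d<m$ is exactly the transpose of the case already proved. Any output that specifies the fractions assigned to both components, in particular any pair of score vectors, meets the relaxed requirement in either orientation. The bound $S\ge c_0\alpha^{-8}N$ therefore holds for such outputs for all $\bar d$ and $\bar m$. □

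### Proof of Theorem 3

Let $t$ be the largest even integer below $c_1\varepsilon^{-1/2}$, where $c_1$ is a small constant. For small $\varepsilon$ we have $t\ge2$. We may assume $d\ge2t+4$, since otherwise the claimed bound is less than one bit.

*The gadget.* Regard a zero–one matrix as a bipartite graph. A gadget has layers $1,\dots,t+1$, each with a top and a bottom vertex. Odd layers are rows and even layers are columns. *Link* $\ell$ joins layers $\ell$ and $\ell+1$ by two edges, which are straight if $x_\ell=0$ and crossed if $x_\ell=1$. The top vertices of the first and last layers each have a pendant edge to a further column. A gadget uses $t+2$ rows and $t+2$ columns.

If $\sum_\ell x_\ell$ is even, the gadget consists of paths with $t+2$ and $t$ edges. Grouping adjacent edges in pairs shows that its norm $\|\cdot\|_+$ is at most $\sqrt2(t+1)$.

If the sum is odd, the gadget consists of two paths with $t+1$ edges. Any matrix $Z$ with all row and column norms at most one satisfies $\langle Z,W\rangle\le\|W\|_+$. Placing $\cos\varphi$ and $\sin\varphi$ alternately along the paths, and optimizing $\varphi$, shows that the norm is at least
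$$2\sqrt{(t/2+1)^2+(t/2)^2}=\sqrt2\,\sqrt{(t+1)^2+1}.$$
Both bounds add over vertex-disjoint gadgets.

*The stream.* Place $g=\lfloor d/(2t+4)\rfloor$ gadgets on uniformly random disjoint rows and columns. Let $\Lambda$ be the resulting matrix, and let $\Lambda_\ell$ consist of link $\ell$ of all gadgets. Put $B=\lceil td^{1/6}/\varepsilon\rceil$.

There is one phase for each link, and the odd links come first. An odd phase adds a fresh uniform matrix $R_\ell$ and subtracts $(R_\ell-\Xi_\ell-B\Lambda_\ell)\bmod q$. Here $\Xi_\ell$ is a fresh $(\lceil d^{2/3}\rceil,\lceil d^{2/3}\rceil)$-mask with list $H_\ell$. An even phase simply adds $B\Lambda_\ell$. The pendant edges are added last, with weight $B$. For a large polynomial $q$, with probability at least $0.99$,
$$Y=B\Lambda+\sum_{\ell\text{ odd}}\Xi_\ell.$$

The masks have total norm at most $td^{7/6}\le\varepsilon Bd$. By Eq. (9), both $F^\star$ and $\|Y\|_+$ are within $2\varepsilon Bd$ of $B\|\Lambda\|_+$.

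Compare two distributions: the bits of each gadget are uniform subject to all gadgets being even, or subject to all being odd. In both, $B\|\Lambda\|_+=O(Bd)$, and the values are separated by $\Omega(Bd/t^2)$. For small $c_1$, a $(1\pm\varepsilon)$-estimate tells them apart. The two laws of the algorithm's answer are therefore at distance at least $1/4$.

*Changing one gadget.* Pass from one distribution to the other one gadget at a time. Fix a step, and give the gadget being changed independent uniform bits $x_1,\dots,x_t$. Reveal $\rho$, all vertex positions, all lists $H_\ell$, the bits of the other gadgets, and the memory state after every phase.

The likelihood of the states is a product over phases, so the bits $x_\ell$ remain independent given the revealed information. Let $\eta_\ell$ be the absolute conditional mean of $(-1)^{x_\ell}$. The distance between the laws of the revealed information under the two parities is then $\mathbb E\prod_\ell\eta_\ell$.

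The variable $\eta_\ell$ depends only on $\rho$, the states before and after its phase, and the revealed data of that phase. Consider an odd phase, and condition on $\rho$ and on the states and revealed data of the earlier phases. Given also the revealed data of this phase, the mean of $\eta_\ell$ equals the distance between the laws of the new state under $x_\ell=0$ and $x_\ell=1$. This distance is at most
$$\sum_e\Delta_{H_\ell}(B\mathbf 1_e),$$
where $e$ ranges over the four possible edges of the link, and $\psi$ is the state reached from the current state by adding $R_\ell$.

Odd links have disjoint vertices. Given the earlier phases, each of the four edges is therefore uniform on a set of at least $d^2/4$ entries, independently of $H_\ell$. By Lemma 5, the conditional mean of $\eta_\ell$ is at most
$$\eta=C\varepsilon^{-3/2}\sqrt{S/d^{4/3}}.$$

Bound $\eta_\ell$ by one in the even phases, and take conditional expectations through the $t/2$ odd phases. This gives $\mathbb E\prod_\ell\eta_\ell\le\eta^{t/2}$. The answer is a function of the revealed information, so summing over the gadgets yields $g\,\eta^{t/2}\ge1/4$. Since $4g\le d$, we obtain $\eta\ge d^{-2/t}$, and hence
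$$S\ge c_0\,\varepsilon^3d^{\,4/3-4/t}\ge c_0\,\varepsilon^3d^{\,4/3-C\sqrt\varepsilon}.\qquad\square$$
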